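# How Sparse Can an Auto-Encoder Be? A Tight Trade-off with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized auto-encoders tend to describe each input with few active units. Arpit, Zhou, Ngo and Govindaraju explained this, for whitened data, by showing that common regularizers push the encoding bias down. We determine how far control of the bias can go, even when the encoder has $L$ layers and each layer's bias is computed from the earlier layers. For fixed $L$ and any fixed relative error in $(0,1)$, the least expected number of active units is $\Theta(n^{2/(L+1)})$ for the hardest whitened distribution in $\mathbb R^n$, and $\Theta(n^{1/(L+1)})$ for Gaussian data. The lower bounds hold for every width, decoder and regularizer. They are attained by ReLU networks with inhibitory connections and a tied linear decoder. In particular, whitening alone cannot guarantee that a single layer uses $o(n)$ active units, and polylogarithmic activity takes $\Theta(\log n/\log\log n)$ layers.

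## 1 Introduction

A sparse distributed representation keeps many units available and uses few of them on each input. Auto-encoders (AEs) often learn such representations. Arpit et al. (2016) traced this to the encoding bias. On whitened data, a regularizer with a sufficiently positive bias gradient lowers the mean pre-activation, and an activation that saturates at zero then switches the unit off more often. Their analysis gives the direction in which sparsity moves. It leaves open how sparse the code can become while it still describes the input, and whether a more flexible bias would help.

Several lines of work bear on this question. Rangamani et al. (2018) and Nguyen et al. (2018) obtain recovery guarantees for data with a sparse generative model. O'Neill et al. (2025) show that a one-layer encoder cannot recover all sparse codes exactly. Shevchenko et al. (2023) find the optimal error of shallow AEs on Gaussian data in terms of the width, and Basu Roy Chowdhury and Weiner (2026) bound the loss of a one-layer model on sparse inputs. For a linear decoder with $m$ columns, rate-distortion arguments force on the order of $n/\log m$ active units (Fletcher et al., 2006), a bound that disappears as the width grows.

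The closest results on depth concern the *energy* of threshold circuits, which is the number of gates that fire (Uchizawa et al., 2006). Uchizawa and Abe (2021) prove a trade-off between energy, depth, size and weight, and extend it to discretized ReLU circuits. Size must appear in such a bound, since every Boolean function has a shallow circuit of exponential size and constant energy. None of these results says how activity depends on depth for real inputs at unrestricted width.

Our answer has two parts. Part I proves a lower bound for encoders whose biases may depend arbitrarily on earlier layers. Part II matches it, up to a constant factor at every fixed depth, with ordinary ReLU networks.

Some of the ideas have precedents. The lower bound uncovers the input gradually, as in stochastic localization (Eldan, 2013). It removes a direction when the corresponding constraint comes close, as in the walk of Lovett and Meka (2015), and it treats one layer at a time, as in round elimination (Miltersen et al., 1998). The construction is a form of contrast normalization (Heeger, 1992). Estimating a norm from threshold crossings (Knudson et al., 2016) and adapting thresholds between rounds (Baraniuk et al., 2017) are known in one-bit sensing, where every measurement is charged. Distant random half-spaces also underlie Nazarov's (2003) convex sets of large Gaussian perimeter.

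## 2 Auto-Encoders and Their Active Units

An *$L$-layer AE* maps $x\in\mathbb R^n$ to a reconstruction $y$ by

$$
a^\ell=W^\ell x+b^\ell(h^1,\dots,h^{\ell-1}),\qquad h^\ell=s_e(a^\ell)\quad(1\le \ell\le L),\qquad y=f_d(h^1,\dots,h^L).
$$

Each layer has any finite number of units. The biases $b^\ell$ and the decoder $f_d$ are arbitrary Borel functions, with $b^1$ constant. The activation $s_e$ acts coordinatewise and is any Borel function that vanishes on $(-\infty,0]$. We write

$$
\mathcal J_{AE}=\mathbb E\|x-y\|^2,\qquad K(x)=\#\{(\ell,j):a^\ell_j>0\}.
$$

Thus $K$ counts the active units in all layers.

The ReLU model of Arpit et al. has $L=1$ and $y=W^Th$. With $m$ units, its average activation fraction is $\mathbb EK/m$. Larger $L$ covers ReLU networks with arbitrary skip connections, including unrolled sparse coders (Gregor and LeCun, 2010). Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

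### 2.1 Part I: What limits the sparsity of an Auto-Encoder?

#### 2.1.1 The data and the lower bound

We use the condition that Arpit et al. place on the data. Their additional assumption on reconstruction residuals is not needed.

**Assumption 1.** The data are whitened: $\mathbb E[x]=0$ and $\mathbb E[xx^T]=I$.

Two distributions satisfying it will matter. One is $N(0,I)$. The other, denoted $\mathcal X_{\rm mix}$, is $N(0,\sigma^2I)$ with $\sigma^2$ drawn uniformly from $(0,2)$. Gaussian scale mixtures of this kind are a standard way to model varying contrast in images (Wainwright and Simoncelli, 1999).

The first ingredient says that if a large perturbation usually activates few units, then a small perturbation brings almost no distant unit closer to its threshold. Neither the width nor the dimension enters the bound.

**Lemma 1.** Let $w_j$ be finitely many unit vectors in a Euclidean space, and let $G$ be a standard Gaussian vector there. Let $0<\rho\le1$ and $d_j\ge\rho$. Let $R$ be a centered Gaussian vector with covariance at most $\xi I$, where $0<\xi\le\rho/400$. **If**

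$$
\Pr\big(\#\{j:\langle w_j,G\rangle>d_j\}>q\big)\le \tfrac18,
$$

**then** for every $b>0$,

$$
\Pr\big(\#\{j:7\langle w_j,R\rangle\ge d_j\}>b\big)\le C\xi+C\,\frac qb\,e^{-\rho^2/(288\xi)}.
$$

Applying this lemma across a sequence of scales leads to the main result. All proofs are in the appendix.

**Theorem 1.** Let $x\sim\mathcal X_{\rm mix}$ and $v=n$, or let $x\sim N(0,I)$ and $v=\sqrt n$. Let $0<\gamma\le1$. **If** an $L$-layer AE has $\mathcal J_{AE}\le(1-\gamma)n$, **then**

$$
1+\mathbb EK\ \ge\ c\,(\gamma/L)^{C}\,v^{2/(L+1)}.
$$

The same lower bound holds for every $k\ge1$ such that $\Pr(K>k)\le c(\gamma/L)^2$.

**Interpretation:** The exponent has a simple informal explanation. A unit that fires with probability $e^{-p}$ conveys about $p$ nats when it fires. Its firing rate also changes by a constant factor when $\|x\|$ changes by a relative amount $1/p$. Very selective units are therefore useful only when the bias is accurately matched to the length of the input.

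A layer with $k$ active units improves knowledge of that length by a factor of about $\sqrt k$. The initial relative uncertainty is $v/n$. After $L-1$ layers one can use $p\approx(n/v)k^{(L-1)/2}$. Reconstruction needs $kp\approx n$, which gives $k^{(L+1)/2}\approx v$. Theorem 1 shows that no other use of the layers does better. Its last sentence shows that the cost cannot be confined to very rare inputs.

**Corollary 1.** **If** a one-layer AE with $m$ units explains a fraction $\gamma$ of the variance of $\mathcal X_{\rm mix}$, **then** its average activation fraction is at least $(c\gamma^Cn-1)/m$.

The $2n$ ReLU units with weights $\pm e_i$ and zero bias reconstruct every input exactly with at most $n$ active units. On $\mathcal X_{\rm mix}$, no regularizer can improve on this count by more than a constant factor while explaining a fixed share of the variance. This includes the de-noising, contractive, marginalized de-noising and sparse objectives.

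#### 2.1.2 Which activation functions are covered?

Theorem 1 applies directly to ReLU, step functions and one-sided hard thresholding. Sigmoid and Softplus have no exact zeros, and Arpit et al. call such a unit inactive when its output is at most a level $\delta_{\min}$. After a shift of the bias, the theorem applies to these activations provided that inactive outputs are replaced by zero. Some such condition is necessary. Otherwise $n$ units with very negative biases would almost never count as active, while a decoder could invert them and recover $x$.

### 2.2 Part II: Can a ReLU Auto-Encoder reach the limit?

Call an $L$-layer AE *inhibitory* if $s_e$ is ReLU, every $b^\ell$ is affine with non-positive coefficients and non-positive constant term, and $y=(W^L)^Th^L$. This is the tied model of Arpit et al., with activity in earlier layers allowed to lower the bias.

**Theorem 2.** Let $L\ge1$ and $0<\varepsilon<1$. **If** Assumption 1 holds, **then** some inhibitory $L$-layer AE satisfies

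$$
\mathcal J_{AE}\le\varepsilon n\qquad\textbf{and}\qquad \mathbb EK\le C(L/\varepsilon)^4\,n^{2/(L+1)}.
$$

For $x\sim N(0,I)$, the factor $n^{2/(L+1)}$ can be replaced by $n^{1/(L+1)}$.

**Interpretation:** Converting a layer's activity into an estimate of $\|x\|$ is a nonlinear operation, and spending a separate layer on it would lose the exponent. The construction avoids this by drawing inhibitory weights from a power law. Each unit only subtracts, but the mean activity of the layer is *divided* by prescribed powers of the earlier activities.

**Corollary 2.** Fix $0<\varepsilon<1$ and require $\mathcal J_{AE}\le\varepsilon n$. For fixed $L$ and $n\to\infty$, the infimum of $\mathbb EK$ has the following order.

| Data | $L=1$ | $L=2$ | $L=3$ | General $L$ |
|---|---|---|---|---|
| Worst case under Assumption 1 | $n$ | $n^{2/3}$ | $n^{1/2}$ | $n^{2/(L+1)}$ |
| $N(0,I)$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/(L+1)}$ |

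In both rows, $\Theta(\log n/\log\log n)$ layers are necessary and sufficient for $\mathbb EK=(\log n)^{O(1)}$.

## 3 Observations

### 3.1 Does ordinary stacking help?

If only the first layer sees $x$, the remaining layers can be absorbed into the decoder. The bound for $L=1$ then applies to the first layer alone. The gains in Corollary 2 require later layers to read the input again.

### 3.2 What does competition between units provide?

A $k$-sparse AE (Makhzani and Frey, 2014) keeps its largest pre-activations, so it falls outside our model. If its weights form a fine net of the unit sphere, one active unit reconstructs every input to any desired relative accuracy. Corollary 2 gives the cost of reaching this accuracy with thresholds, when the units that implement the competition are also counted.

## 4 Conclusion and Discussion

We have shown that: a) with constant biases, whitened data can require order $n$ active units, whatever the regularizer or width; b) with $L$ layers of adaptive biases, the optimal order is $n^{2/(L+1)}$, and $n^{1/(L+1)}$ on Gaussian data; c) linear inhibition and a tied decoder attain these orders, so arbitrary bias functions and decoders gain only a constant factor at fixed depth and accuracy.

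The results concern what an encoder can represent. We do not show that training finds the networks of Theorem 2. Those networks are finite, but we give no bound on their width, which must be very large by the rate-distortion bound mentioned in the introduction. The polynomial factors in $L$, $\gamma$ and $\varepsilon$ have not been optimized.

# Appendix: Supplementary Proofs

We write $\Pi_E$ for the orthogonal projection onto a subspace $E$. The following fact is used twice.

**Padding.** If a point lies in $m$ given half-spaces and a centered Gaussian vector is added to it, then with probability at least $1/3$ the sum lies in at least $m/4$ of them.

Indeed, each half-space contains the sum with probability at least $1/2$. The number containing it therefore has mean at least $m/2$, and it never exceeds $m$.

## A.1 Proof of Lemma 1

Add an independent centered Gaussian vector to $R$ to obtain $R_1\sim N(0,\xi I)$. Let $A=\#\{j:7\langle w_j,R_1\rangle\ge d_j\}$. By padding, the probability to be bounded is at most $3\Pr(A>b/4)$.

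Take an independent $R_2\sim N(0,(1-49\xi)I)$ and set

$$
Z=7R_1+R_2,\qquad Y=(1-49\xi)R_1-7\xi R_2 .
$$

Then $Z$ is standard Gaussian. The vector $Y$ is uncorrelated with $Z$, hence independent of it, and has covariance at most $\xi I$.

Let $S$ be the set of points $z$ for which $\langle w_j,z\rangle>d_j$ holds for at most $q$ indices. Put $\phi=\Pr(Z\notin S\mid R_1)$, so that $\mathbb E\phi\le1/8$. Conditioning a function of $Z$ on $R_1$ multiplies its Hermite coefficients of degree $i$ by $(7\sqrt\xi)^i$. Hence $\operatorname{Var}\phi\le49\xi$, and Chebyshev's inequality gives $\Pr(\phi>1/4)\le C\xi$.

Fix $j$ and a value of $R_1$ with $\phi\le1/4$ and $7\langle w_j,R_1\rangle\ge d_j$. The event $0<\langle w_j,R_2\rangle\le2$ has probability at least $0.47$. So with conditional probability at least $1/5$ it occurs together with $Z\in S$. In that case $\langle w_j,Z\rangle>d_j$ and

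$$
\langle w_j,Y\rangle\ge(1-49\xi)\rho/7-14\xi\ge\rho/12 .
$$

Summing over $j$ and using the independence of $Y$ and $Z$,

$$
\mathbb E[A\,\mathbf 1_{\phi\le1/4}]
\le5\sum_j\Pr\big(Z\in S,\ \langle w_j,Z\rangle>d_j\big)\,e^{-\rho^2/(288\xi)}
\le5q\,e^{-\rho^2/(288\xi)} .
$$

Markov's inequality completes the proof. ∎

## A.2 Proof of Theorem 1

We introduce an observer who sees increasingly accurate approximations of $x$ and may learn a limited number of linear measurements exactly. Lemma 2 shows that the observer remains uncertain about the variance of what is left. Lemma 3 shows that any code the observer can guess explains little of $x$. Lemma 4 shows that the observer can guess every sparse code.

### The observation process

Fix $k\ge1$ and $0<\eta\le1/400$. Put $\kappa=125k\eta^{-15}$, let $D$ be the least integer with $4^D\ge\kappa\eta^{-4}$, and let $T=LD$. Then

$$
2^D\le2\sqrt\kappa\,\eta^{-2}\le2\kappa,\qquad 2^D>\eta^{-3},\qquad \kappa2^{-5D}<1. \tag{1}
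$$

The steps $0,\dots,T-1$ form $L$ phases of length $D$. Write $r(i)=i\bmod D$.

Let $\Delta=2$ for $\mathcal X_{\rm mix}$ and $\Delta=\eta/\sqrt n$ for $N(0,I)$. Draw $\omega$ uniformly from $(0,1)$ and define

$$
\Delta_i=2^{-i}\Delta,\qquad \xi_i=\Delta\cdot(\omega\bmod2^{-i}).
$$

The sequence $\xi_i$ is non-increasing. Each $\xi_i$ is uniform on $(0,\Delta_i)$ and independent of the first $i$ binary digits of $\omega$. Set $\sigma^2=\xi_0$ for $\mathcal X_{\rm mix}$ and $\sigma^2=1$ for $N(0,I)$.

Let $G_{-1},G_0,\dots,G_T$ be standard Gaussian vectors, independent of each other and of $\omega$. Start from $u_0=\sqrt{\sigma^2-\xi_0}\,G_{-1}$ and $E_0=\mathbb R^n$. At step $i$ the observer knows the history $H_i=(u_0,\dots,u_i)$. As a Borel function of $H_i$, it chooses a subspace

$$
F_i\subseteq E_i,\qquad \dim F_i\le\kappa2^{-5r(i)}. \tag{2}
$$

Then $E_{i+1}=E_i\cap F_i^\perp$ and

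$$
u_{i+1}=u_i+\sqrt{\xi_i}\,\Pi_{F_i}G_i+\sqrt{\xi_i-\xi_{i+1}}\,\Pi_{E_{i+1}}G_i .
$$

Finally set $x=u_T+\sqrt{\xi_T}\,\Pi_{E_T}G_T$ and $R_i=x-u_i$. We claim that

$$
R_i\mid(\omega,H_i)\ \sim\ N(0,\xi_i\Pi_{E_i}). \tag{3}
$$

This is clear for $i=T$. Suppose it holds for $i+1$. Since $E_{i+1}$ is determined by $H_i$, the vectors $R_{i+1}$ and $u_{i+1}-u_i$ are independent given $(\omega,H_i)$, and their covariances add up to $\xi_i\Pi_{E_i}$. This proves (3). In particular $x\mid\omega\sim N(0,\sigma^2I)$, so $x$ has the required distribution under every strategy.

Call $\omega$ *typical* if $\xi_i\ge\eta2^{-r(i)}\Delta_i$ for all $0\le i\le T$. A union bound gives

$$
\Pr(\omega\text{ is not typical})\le3L\eta. \tag{4}
$$

**Lemma 2.** Let $t$ be the first step of a phase. Let $x^+=x+\sqrt{\eta\Delta_t}\,\Pi_{E_t}G^+$, where $G^+$ is a further independent standard Gaussian vector. **If** the strategy obeys (2), **then** the laws of $(H_t,x)$ and $(H_t,x^+)$ are within total variation distance $CL\eta$.

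*Proof.* Let $\mu_\omega$ be the law of $H_t$ given $\omega$. Obtain $\omega'$ from $\omega$ by resampling all digits after the first $t$, and let $\xi_i'$ be the corresponding variances. For $i<t$,

$$
\xi_i-\xi_{i+1}=\xi_i'-\xi_{i+1}',\qquad |\xi_i-\xi_i'|\le\Delta_t .
$$

So the two transition laws at step $i$ differ only on $F_i$. We use the bound

$$
\mathrm{KL}\big(N(0,\alpha)\,\|\,N(0,\alpha')\big)=\tfrac12\Big(\frac\alpha{\alpha'}-1-\log\frac\alpha{\alpha'}\Big)\le\frac{(\alpha-\alpha')^2}{2\alpha\alpha'} .
$$

Suppose that $\omega$ and $\omega'$ are both typical. Write $i=t-jD+r$ with $j\ge1$ and $0\le r<D$. Then $\xi_i,\xi_i'\ge\eta4^{-r}2^{jD}\Delta_t$. By (2), step $i$ contributes at most $\kappa2^{-r}4^{-jD}/(2\eta^2)$ to the chain rule for $\mathrm{KL}(\mu_\omega\|\mu_{\omega'})$. These terms sum to at most $2\kappa4^{-D}/\eta^2\le2\eta^2$.

The initial point $u_0$ contributes nothing for $\mathcal X_{\rm mix}$, and at most $n\Delta^2=\eta^2$ for $N(0,I)$. Pinsker's inequality gives $\mathrm{TV}(\mu_\omega,\mu_{\omega'})\le2\eta$. By (4), the average of this distance over all $(\omega,\omega')$ is at most $8L\eta$.

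Now $\omega'$ is uniform and independent of $\xi_t$. Hence the law of $(H_t,\xi_t)$ is within $8L\eta$ of the product of its marginals. Under the product law, adding $\eta\Delta_t$ to the second coordinate changes the law by $\eta$. Therefore $(H_t,\xi_t)$ and $(H_t,\xi_t+\eta\Delta_t)$ are within $17L\eta$. By (3), one and the same Markov kernel takes these pairs to $(H_t,x)$ and $(H_t,x^+)$. ∎

**Lemma 3.** Let $g$ be a function of $x$ and $\tilde g$ a function of $H_T$, both with values in the unit ball. **If** the strategy obeys (2) **and** $\omega$ is typical, **then**

$$
\mathbb E\big[\langle g,x\rangle^2\,\mathbf 1_{g=\tilde g}\mid\omega\big]\le\frac{C\kappa\,2^{(L-1)D}}{\eta\Delta}.
$$

*Proof.* Condition on $\omega$ throughout. Put $V_i=\Pi_{F_i}R_i=\Pi_{F_i}(u_{i+1}-u_i)$ and

$$
M_i=\frac{R_i}{\xi_i}+\sum_{j<i}\frac{V_j}{\xi_j}.
$$

Given $H_i$, the vector $R_i-V_i$ is independent of $V_i$. It is the sum of $R_{i+1}$ and an independent Gaussian vector with covariance $(\xi_i-\xi_{i+1})\Pi_{E_{i+1}}$. Hence, given $(H_i,x)$, the vector $R_{i+1}$ has mean and covariance

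$$
\frac{\xi_{i+1}}{\xi_i}(R_i-V_i)\qquad\text{and}\qquad \frac{\xi_{i+1}(\xi_i-\xi_{i+1})}{\xi_i}\,\Pi_{E_{i+1}} .
$$

It follows that $M_i$ is a martingale for the filtration generated by $(H_i,x)$. Its increments have conditional covariance $(\xi_{i+1}^{-1}-\xi_i^{-1})\Pi_{E_{i+1}}$. Similarly, given $x$, the vector $M_0$ has mean $x/\sigma^2$ and covariance $(\xi_0^{-1}-\sigma^{-2})I$. Since $g$ is a function of $x$, the variances telescope to give

$$
\mathbb E\langle g,\,x/\sigma^2-M_T\rangle^2\le1/\xi_T .
$$

By (2), (3) and the mutual orthogonality of the subspaces $F_i$, we also have

$$
\mathbb E\langle\tilde g,R_T/\xi_T\rangle^2\le\frac1{\xi_T},\qquad
\mathbb E\Big\|\sum_{i<T}\frac{V_i}{\xi_i}\Big\|^2\le\sum_{i<T}\frac{\kappa2^{-5r(i)}}{\xi_i}.
$$

Typicality and (1) yield

$$
\frac1{\xi_T}\le\frac{2^{LD}}{\eta\Delta}\le\frac{2\kappa\,2^{(L-1)D}}{\eta\Delta},\qquad
\sum_{i<T}\frac{\kappa2^{-5r(i)}}{\xi_i}\le\frac\kappa{\eta\Delta}\sum_{\ell=0}^{L-1}2^{\ell D}\sum_{r\ge0}8^{-r}\le\frac{3\kappa\,2^{(L-1)D}}{\eta\Delta}.
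$$

To finish, write $x/\sigma^2=(x/\sigma^2-M_T)+R_T/\xi_T+\sum_{i<T}V_i/\xi_i$ and use $\sigma^2\le2$. ∎

**Lemma 4.** **If** an $L$-layer encoder has $\Pr(K>k)\le\eta$, **then** there are a strategy obeying (2) and functions $\tilde h^1,\dots,\tilde h^L$ of $H_T$ such that

$$
\Pr\big(\tilde h^\ell\ne h^\ell\text{ for some }\ell\big)\le CL^2\eta .
$$

*Proof.* **The strategy.** Phase $\ell$ begins at step $t=(\ell-1)D$, when the guesses for the earlier layers have already been made. Put

$$
\tilde a_j(z)=W_j^\ell z+b_j^\ell(\tilde h^1,\dots,\tilde h^{\ell-1}),\qquad \tau=\sqrt{\eta\Delta_t}.
$$

Regard the rows $W_j^\ell$ as vectors, and let $J$ be the set of units with $\Pi_{E_t}W_j^\ell\ne0$. For $j\in J$ define

$$
w_j=\frac{\Pi_{E_t}W_j^\ell}{\|\Pi_{E_t}W_j^\ell\|},\qquad
d_j(z)=\frac{-\tilde a_j(z)}{\tau\|\Pi_{E_t}W_j^\ell\|}.
$$

Then $d_j(z+\tau R)=d_j(z)-\langle w_j,R\rangle$ for $R\in E_t$. Let $\tilde K(z)=\#\{j\in J:d_j(z)<0\}$. Call a point $z$ *crowded* if

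$$
\Pr_G\big(\tilde K(z+\tau\Pi_{E_t}G)>4k\big)>\tfrac18 ,
$$

where $G$ is standard Gaussian. All these objects are determined by $H_t$.

For $0\le r<D$, define the nearby units and the new arrivals by

$$
N_r=\{j\in J:d_j(u_{t+r})\le2^{-r/4}\},\qquad A_r=N_r\setminus N_{r-1},\qquad N_{-1}=\emptyset .
$$

At step $i=t+r$ the observer *aborts* if $u_i$ is crowded or if $|A_r|>\kappa2^{-5r}$. From an abort onward, all its subspaces and guesses are zero. Otherwise it chooses

$$
F_i=\operatorname{span}\{\Pi_{E_i}W_j^\ell:j\in A_r\}.
$$

This obeys (2). At the end of the phase it guesses $\tilde h_j^\ell=0$ for $j\in J\setminus N_{D-1}$, and $\tilde h_j^\ell=s_e(\tilde a_j(u_{t+D}))$ for every other unit. For the analysis, define also the set of missed units

$$
A_D=\{j\in J\setminus N_{D-1}:d_j(x)<0\}.
$$

Suppose the phase ends without an abort. Every unit in $N_{D-1}$ belongs to some $A_r$ with $r<D$, so its weight vector is orthogonal to $E_{t+D}$. The same holds for units outside $J$. For all these units $\tilde a_j(u_{t+D})=\tilde a_j(x)$. Consequently $\tilde h^\ell=h^\ell$ whenever the earlier guesses are correct and $A_D=\emptyset$.

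**Too many arrivals are unlikely.** Each $j\in N_r$ is counted by $\tilde K(u_{t+r}+\tau\Pi_{E_t}G)$ with probability at least $\Pr(N(0,1)>1)>0.158$. If $u_{t+r}$ is not crowded, this gives $0.158|N_r|\le4k+|N_r|/8$, so $|N_r|\le125k$. When $2^r\le\eta^{-3}$ we have $\kappa2^{-5r}\ge125k$. At such a step, an abort can therefore happen only at a crowded point.

Now let $2^r>\eta^{-3}$ and $r\le D$. Condition on $(\omega,H_{t+r-1})$, and suppose there has been no abort up to and including step $t+r-1$. Put

$$
R=\begin{cases}(u_{t+r}-u_{t+r-1})/\tau,&r<D,\\ (x-u_{t+D-1})/\tau,&r=D,\end{cases}
\qquad \xi=\frac{2^{-(r-1)}}\eta,\qquad \rho=2^{-(r-1)/4}.
$$

The vector $R$ is a centered Gaussian in $E_t$ with covariance at most $\xi I$. The bounds on $r$ and $\eta$ give $\xi\le\rho/400$. Every $j\in J\setminus N_{r-1}$ has $d_j(u_{t+r-1})>\rho$. If such a unit belongs to $A_r$, then

$$
\langle w_j,R\rangle\ge(1-2^{-1/4})\,d_j(u_{t+r-1})\ge d_j(u_{t+r-1})/7 .
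$$

Since $u_{t+r-1}$ is not crowded, Lemma 1 applies to these units with $q=4k$ and $b=\kappa2^{-5r}$. Using $e^{-z}\le Cz^{-12}$, the conditional probability that $|A_r|>\kappa2^{-5r}$ is at most

$$
\frac{C2^{-r}}\eta+C\eta^{15}2^{5r}\exp\!\big(-\eta2^{(r-1)/2}/288\big)\le\frac{C2^{-r}}\eta .
$$

The sum over these $r$ is at most $C\eta$. By (1), the event for $r=D$ is exactly $A_D\ne\emptyset$. Thus, for each phase,

$$
\Pr\big(\text{it aborts at an uncrowded point, or is completed with }A_D\ne\emptyset\big)\le C\eta. \tag{5}
$$

**Crowded points are unlikely.** Let $O$ be the event that no abort occurred before step $t$. It is determined by $H_t$. Suppose that the observer aborts at step $i$ of this phase and $u_i$ is crowded, and condition on $(\omega,H_i)$. The vector $x^+$ of Lemma 2 is

$$
x^+=(u_i+\tau\Pi_{E_t}G^+)+R_i .
$$

By crowdedness, (3) and padding, $\tilde K(x^+)>k$ with conditional probability at least $1/24$. These abort events are disjoint for different $i$. Lemma 2 therefore gives

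$$
\Pr(\text{this phase aborts at a crowded point})\le24\Pr(O,\ \tilde K(x^+)>k)\le24\Pr(O,\ \tilde K(x)>k)+CL\eta .
$$

On $O$, either an earlier phase was completed with $A_D\ne\emptyset$, or all earlier guesses are correct and $\tilde K(x)\le K(x)$. By (5) and the hypothesis on $K$, the right side is at most $CL\eta$. Adding (5) and summing over the $L$ phases proves the lemma. ∎

### Completing the proof

Take $\eta=c_0(\gamma/L)^2$ for a small absolute constant $c_0$. Let $k\ge1$ satisfy $\Pr(K>k)\le\eta$, and use the strategy of Lemma 4. Let $g=y/\|y\|$, with $g=0$ when $y=0$. Define $\tilde g$ in the same way from $f_d(\tilde h^1,\dots,\tilde h^L)$.

Since $\|x-y\|^2\ge\|x\|^2-\langle g,x\rangle^2$, we have $\mathbb E\langle g,x\rangle^2\ge\gamma n$. The event that $g\ne\tilde g$ or $\omega$ is not typical has probability at most $CL^2\eta$. Both distributions have $\mathbb E\|x\|^4\le4n^2$. Lemma 3 and the Cauchy–Schwarz inequality give

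$$
\gamma n\le\frac{C\kappa\,2^{(L-1)D}}{\eta\Delta}+2n\sqrt{CL^2\eta}.
$$

Choose $c_0$ so that the last term is at most $\gamma n/2$. Using $n\Delta\ge\eta v$ and (1),

$$
\kappa^{(L+1)/2}\,(2\eta^{-2})^{L-1}\ge c\gamma\eta^2v .
$$

Raising both sides to the power $2/(L+1)\le1$ gives $\kappa\ge c\gamma\eta^6v^{2/(L+1)}$. Hence

$$
k\ge c\gamma\eta^{21}v^{2/(L+1)},
$$

which is the second assertion of Theorem 1. By Markov's inequality we may take $k=(1+\mathbb EK)/\eta$, which gives the first. ∎

## A.3 Proof of Theorem 2

We build a random network with countably many units and then extract a finite one. Put $\delta=\varepsilon/(400L)$. Parameters $p\ge\lambda\ge1$ will be chosen below. Set

$$
k=\lceil\lambda^2/\delta^2\rceil,\qquad \beta=2\lambda+1 .
$$

**The weights.** Let $\nu$ be the law of $w=\sqrt V\,G$, where $G\sim N(0,I)$ and $V$ is an independent exponential variable of mean $2$. Fix $x\ne0$, and write $r=\|x\|$ and $t=\langle w,x\rangle/r$. Then

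$$
\mathbb Ee^{ist}=(1+s^2)^{-1},\qquad \mathbb E[Ve^{ist}]=2(1+s^2)^{-2}.
$$

These are the Fourier transforms of $\frac12e^{-|t|}$ and $\frac12(1+|t|)e^{-|t|}$. So $t$ has density $\frac12e^{-|t|}$ and $\mathbb E[V\mid t]=1+|t|$. It follows that

$$
\mathbb E[w\mid t]=t\,x/r,\qquad \mathbb E[\|w\|^2\mid t]=t^2+(n-1)(1+|t|). \tag{6}
$$

**The layers.** Start from a rough estimate $S_0>0$ of $r$, specified later. Above it place $L'\le L$ independent random layers. The units of the $\ell$-th are the points $(w,\theta_0,\dots,\theta_{\ell-1})$ of a Poisson process on $\mathbb R^n\times(0,\infty)^\ell$ with intensity

$$
2k\,\nu(dw)\prod_{i=0}^{\ell-1}\frac{\theta_i^{\alpha_{\ell i}-1}\,d\theta_i}{\Gamma(\alpha_{\ell i})},\qquad
\alpha_{\ell0}=p\lambda^{\ell-1},\quad \alpha_{\ell i}=\lambda^{\ell-i}\ \ (1\le i<\ell).
$$

With $P=\sum_i\alpha_{L'i}$, define

$$
h_j^\ell=\Big(\langle w_j,x\rangle-\sum_{i<\ell}\theta_{ji}S_i\Big)_+,\qquad
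S_\ell=\frac1k\Big(\sum_jh_j^\ell+\beta S_0\Big),\qquad
y=\frac{\sum_jw_jh_j^{L'}}{k(P+2)} .
$$

The sums $S_\ell$ are not units. They only abbreviate the affine biases.

**Lemma 5.** Let $\zeta=|(r/S_0)^{2p}-1|$. Given $x$ and $S_0$, each of these layers has at most $k(1+\zeta)$ active units in expectation, **and**

$$
\mathbb E\|y-x\|^2\le r^2\Big[8L(\zeta+24\delta^2)+(1+\zeta)\Big(\frac6k+\frac{4n}{kP}\Big)\Big].
$$

*Proof.* **One layer.** Condition also on the layers before the $\ell$-th. For a unit of layer $\ell$, put $q=\sum_i\theta_iS_i/r$ and $z=t-q$. The unit is active when $z>0$, and its output is then $rz$. In the coordinates $(z,\theta)$, the active units have intensity

$$
k\,e^{-z}dz\prod_{i<\ell}\frac{\theta_i^{\alpha_{\ell i}-1}e^{-\theta_iS_i/r}\,d\theta_i}{\Gamma(\alpha_{\ell i})}.
$$

Their number is therefore Poisson with mean $k\Lambda_\ell$, where

$$
\Lambda_\ell=\prod_{i<\ell}(r/S_i)^{\alpha_{\ell i}} .
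$$

Given their number, the active units are independent. For each of them, $z$ is exponential with mean $1$, and $q$ is an independent Gamma variable of shape $\sum_i\alpha_{\ell i}$ and scale $1$.

**From one layer to the next.** Put $\rho=r/S_0$ and $\mu=k\Lambda_\ell$, and let $Z$ be the sum of $z$ over the active units. The exponents were chosen so that

$$
\Lambda_1=\rho^p,\qquad \Lambda_{\ell+1}=\Big(\frac{r\Lambda_\ell}{S_\ell}\Big)^{\lambda}=\Big(\frac\mu{Z+\beta/\rho}\Big)^{\lambda}.
$$

Write $\mathbb E_\ell$ for expectation over layer $\ell$. We have $\mathbb E_\ell Z=\mu$ and $\mathbb E_\ell e^{-sZ}=e^{-\mu s/(1+s)}$. Substituting $u=s/(1+s)$ and using $(1+s)^{2\lambda+1}\le e^{\beta s}$,

$$
\mathbb E_\ell(Z+\beta)^{-2\lambda}
=\frac1{\Gamma(2\lambda)}\int_0^\infty s^{2\lambda-1}e^{-\beta s-\mu s/(1+s)}ds
\le\frac1{\Gamma(2\lambda)}\int_0^1u^{2\lambda-1}e^{-\mu u}du\le\mu^{-2\lambda}.
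$$

Since $Z+\beta/\rho\ge(Z+\beta)/\max(1,\rho)$ and $\lambda\le p$, this gives

$$
\mathbb E_\ell\Lambda_{\ell+1}^2\le\max(1,\rho)^{2\lambda}\le1+\zeta. \tag{7}
$$

Also $\Lambda_1^2\le1+\zeta$. Hence $\mathbb E\Lambda_\ell\le1+\zeta$ for every $\ell$, which proves the bound on activity.

Let $B_\ell$ be the event that $\Lambda_1,\dots,\Lambda_\ell\ge1/2$. On $B_\ell$ we have $\rho\ge1/2$ and $\mu\ge k/2$, so Jensen's inequality gives

$$
\mathbb E_\ell\Lambda_{\ell+1}\ge\Big(1+\frac\beta{\rho\mu}\Big)^{-\lambda}\ge1-\frac{4\lambda\beta}k\ge1-12\delta^2 .
$$

Put $d=\zeta+24\delta^2$. Together with (7), this shows that $\mathbb E_\ell(\Lambda_{\ell+1}-1)^2$ is at most $d$ on $B_\ell$ and at most $d+2$ elsewhere. Also $(\Lambda_1-1)^2\le\zeta\le d$. Applying Markov's inequality at the first index where $\Lambda_i<1/2$ gives $\Pr(B_\ell^c)\le4\ell d$. Consequently

$$
\mathbb E(\Lambda_{L'}-1)^2\le8Ld. \tag{8}
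$$

**The decoder.** For an active unit of the last layer, $t=q+z$, where $q$ has shape $P$. Thus

$$
\mathbb E[tz]=P+2,\qquad \mathbb E[t^2z^2]=2P^2+14P+24\le6(P+2)^2,\qquad \mathbb E[(1+t)z^2]=2P+8\le4(P+2).
$$

Activity depends on $w$ only through $t$, so (6) remains valid for active units. By the mean and variance formulas for a compound Poisson sum,

$$
\mathbb E_{L'}\,y=\Lambda_{L'}x,\qquad
\mathbb E_{L'}\|y-\Lambda_{L'}x\|^2=\frac{\Lambda_{L'}r^2\,\mathbb E[\|w\|^2z^2]}{k(P+2)^2}\le\Lambda_{L'}r^2\Big(\frac6k+\frac{4n}{kP}\Big).
$$

Combining this with (8) and $\mathbb E\Lambda_{L'}\le1+\zeta$ proves the lemma. ∎

**The initial estimate for general data.** If $L=1$, the units with weights $\pm e_i$ already prove the claim. For $L\ge2$, take $L'=L-1$ and $p=\lambda=\lceil n^{1/(L+1)}\rceil$. Add a bottom layer with zero bias and weights $\pm w_1,\dots,\pm w_k$, where the $w_i$ are drawn independently from $\nu$. It has at most $k$ active units. Let $S_0$ be the sum of its outputs divided by $k$.

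At $x=0$ no unit is active and $y=0$. For every other $x$, the variable $kS_0/r$ is Gamma with shape $k$. Jensen's inequality gives $\mathbb E(r/S_0)^{2p}\ge1$, and

$$
\mathbb E(r/S_0)^{4p}=\prod_{i=1}^{4p}\frac k{k-i}\le e^{32p^2/k}\le1+64\delta^2 .
$$

Therefore $\mathbb E[\zeta^2\mid x]\le64\delta^2$. Moreover $kP\ge\lambda^{L+1}/\delta^2\ge n/\delta^2$.

**The initial estimate for Gaussian data.** If $n<(2/\delta)^4$, the units $\pm e_i$ in the last layer suffice, since then $n\le C(L/\varepsilon)^4$. Otherwise take

$$
L'=L,\qquad S_0=\sqrt n,\qquad \lambda=n^{1/(2L+2)},\qquad p=\lfloor\delta\sqrt n\rfloor .
$$

Then $p\ge\delta\sqrt n/2\ge n^{1/4}\ge\lambda$. Again $\mathbb E(r/S_0)^{2p}\ge1$, and

$$
\mathbb E(r/S_0)^{4p}=\prod_{i=0}^{2p-1}(1+2i/n)\le e^{4p^2/n}\le1+8\delta^2 .
$$

So $\mathbb E\zeta^2\le8\delta^2$. We also have $\mathbb Er^4\le3n^2$ and $kP\ge p\lambda^{L+1}/\delta^2\ge n/(2\delta)$.

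**Averaging.** In both cases,

$$
\mathbb E\zeta\le8\delta,\qquad \mathbb E[\zeta r^2]\le8\delta n,\qquad \frac6k+\frac{4n}{kP}\le9\delta .
$$

Averaged over the data and the network, Lemma 5 gives error at most $100L\delta n=\varepsilon n/4$ and at most $2Lk$ active units. By Markov's inequality, with positive probability the network satisfies

$$
\mathcal J_{AE}\le\tfrac34\varepsilon n,\qquad \mathbb E_xK\le6Lk. \tag{9}
$$

The compound Poisson formulas and (7) also show that $\sum_j\|w_j\|h_j^{L'}$ has a finite second moment. Fix a realization that satisfies (9) and for which this sum is square-integrable in $x$.

**Making the network finite.** Enumerate the units in each layer. By (9), almost every $x$ activates finitely many of them. First keep only an initial segment of the last layer. As the segment grows, the error and the expected activity converge to their original values by dominated convergence.

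Then truncate the other layers in decreasing order. When layer $\ell$ is truncated, the later layers are already finite. For almost every $x$, their pre-activations are unchanged once the retained segment is long enough. Their activity is bounded by their size, and $\|y\|$ is bounded by a fixed multiple of $\|x\|$ because all biases are non-positive. Dominated convergence applies again.

We obtain a finite network with $\mathcal J_{AE}\le\varepsilon n$ and $\mathbb EK\le7Lk$. The choices of $k$ and $\lambda$ give the stated bounds. Finally, multiply the weights and biases of the last layer by $(k(P+2))^{-1/2}$. This preserves the active units and makes the decoder $y=(W^L)^Th^L$. ∎

## A.4 Proofs of the corollaries

Corollary 1 is Theorem 1 with $L=1$, divided by $m$.

The table in Corollary 2 follows from Theorem 2 and from Theorem 1 with $\gamma=1-\varepsilon$. For the last statement, $L=\lceil\log n/\log\log n\rceil$ gives polylogarithmic activity by Theorem 2. Conversely, suppose that $L\le\log n$ and $\mathbb EK=(\log n)^{O(1)}$. Theorem 1 gives $v^{2/(L+1)}\le(\log n)^{O(1)}$, and hence $L=\Omega(\log n/\log\log n)$. ∎
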